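# SEPARATION OF PROBIT AND LOGISTIC FUNCTIONAL ANOVA MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional ANOVA model omits certain interactions on the scale set by a link function. We ask whether a regression function can lack the same interaction on both the probit and the logit scale. It is shown that this is possible only if, at almost every point, one of the covariates in that interaction is inactive. The result holds for interactions of every order and requires no smoothness. In particular, a probit model of order $d$ and a logistic model of order $e$ share no function with more than $\max(d,e)$ simultaneously active covariates, and this bound is attained. The logit may be replaced by any elementary link, and the probit by a class of links described by a differential Galois group. The statement is false for every pair among the identity, logarithmic and logit links. A quantitative version covers categorical covariates with sufficiently many levels.

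*2020 Mathematics Subject Classification.* Primary 62G08; secondary 62J12, 12H05.

*Key words and phrases.* Identifiability, interaction, link function, probit regression, transcendence degree.

## 1. Introduction

Functional ANOVA models make generalized regression with many covariates feasible by leaving out interactions. Stone (1994) and Huang (1996) obtained rates of convergence for maximum likelihood estimates in these models. Huang's examples use the logit, probit, identity and logarithmic links, and the same theory serves all four. Whether an interaction is absent, however, depends on the link. The purpose of this paper is to determine when an interaction can be absent under the probit link and under a second link at the same time.

Let $\mu(x)=P(Y=1\mid X=x)$, and let $\Phi$ be the standard normal distribution function. As an illustration, take three covariates and suppose that $\mu$ is strictly monotone in each. Can we have both

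$$\Phi^{-1}(\mu)=a_{12}(x_1,x_2)+a_{13}(x_1,x_3)+a_{23}(x_2,x_3)$$

and

$$\operatorname{logit}\mu=b_{12}(x_1,x_2)+b_{13}(x_1,x_3)+b_{23}(x_2,x_3)\,?$$

For other pairs of links such coincidences do occur. On a box where $x_1<x_2<x_3$, the product $(x_2-x_1)(x_3-x_1)(x_3-x_2)$ has no three-factor interaction on the logarithmic scale. It has none on the identity scale either, because the terms in $x_1x_2x_3$ cancel.

We will see that for probit and logit the answer is no, and that it remains no for any number of covariates. A function on $[0,1]^L$ that is strictly monotone in each covariate cannot lie in both a nonsaturated probit model and a nonsaturated logistic model. Thus, if one of the two models is correct, no addition of interactions short of saturation makes the other consistent.

The dependence of interaction on scale is a classical subject; see Scheffé (1959) and the review by Berrington de González and Cox (2007). Chambers and Cox (1967) studied discrimination between parametric probit and logistic models. The published results closest to ours concern additive models, in which two nonconstant main effects determine the link up to an affine map; see Luce and Tukey (1964), Horowitz (2001), and Proposition 3.1 of Horowitz and Mammen (2007). For smooth functions the reason is simple. If $\partial_1\partial_2\eta=0$, then $\partial_1\partial_2\phi(\eta)=\phi''(\eta)\,\partial_1\eta\,\partial_2\eta$, which is a single term. For three or more factors the corresponding derivative has several terms, and the example above shows that they can cancel. The answer then depends on the particular links.

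Our proof restricts $\mu$ to an $m$-way table with $J$ levels per factor. If the $m$-factor interaction is absent on both scales, then the $J^m$ probits and $J^m$ logits are linear in only $O(J^{m-1})$ quantities. We show that, along a nondegenerate analytic family of tables, these values and their first few derivatives have transcendence degree at least $J^m$. Random sampling of tables then carries the conclusion over to measurable functions.

The transcendence bound is of Ax–Schanuel type, and its ingredients are borrowed. The use of horizontal differentials is due to Ax (1971). Blázquez-Sanz, Casale, Freitag and Nagloo (2021) proved Ax–Schanuel theorems for general connections by extracting a Lie algebra from the connection form, and Lemma 4.3 follows that idea. The commutator argument in that lemma is familiar from group theory; see Ribet (1976) and Bridson, Howie, Miller and Short (2013). We prove the version needed here, which allows composition with an arbitrary elementary function.

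Section 2 contains the assumptions, the two theorems and some examples. Section 3 lists the standard results that we use. The theorems are proved in Sections 4 and 5.

## 2. Statement of Results

### 2.1. Model assumptions

Let the conditional mean $\mu(x)=E(Y\mid X=x)$ take values in an open interval $\mathcal U$. We compare two links. The first is $F^{-1}$, where $F$ maps an open interval $\mathcal I$ onto $\mathcal U$. The second is a function $g$ on $\mathcal U$. Both $F$ and $g$ are real analytic with positive derivative. Set

$$\phi=g\circ F,\qquad \eta=F^{-1}(\mu),$$

so that the two predictor functions are $\eta$ and $\phi(\eta)$.

For a connected open subset $\mathcal B$ of a Euclidean space, let $\mathcal M(\mathcal B)$ be the field of quotients of complex-valued real-analytic functions on $\mathcal B$. Consider an equation

$$y^{(q)}+a_{q-1}(t)\,y^{(q-1)}+\dots+a_0(t)\,y=0 \tag{1}$$

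whose coefficients are rational functions without poles in $\mathcal I$. Its solutions and their derivatives generate a subfield $K$ of $\mathcal M(\mathcal I)$ over $\mathbb C(t)$. The *Galois group* $\Gamma$ of (1) consists of the automorphisms of $K$ that fix $\mathbb C(t)$ pointwise and commute with differentiation. It is an algebraic group of linear maps of the solution space.

Let $\mathfrak g$ be the Lie algebra of $\Gamma$. Set $\mathfrak g_1=\mathfrak g$, $\mathfrak g_{k+1}=[\mathfrak g,\mathfrak g_k]$ and $\mathfrak n=\bigcap_k\mathfrak g_k$. The algebra $\mathfrak g$ is *nilpotent* if $\mathfrak n=0$.

**Condition 1.** The function $F$ satisfies (1), and it satisfies no homogeneous linear equation of lower order with rational coefficients. The algebra $\mathfrak g$ is not nilpotent.

**Condition 2.** The link $g$ is *elementary*. That is, it lies in a subfield of $\mathcal M(\mathcal U)$ obtained from the rational functions in finitely many steps. Each step adjoins an algebraic element, or an exponential or logarithm of an element already present.

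*Example 1.* The probit link satisfies Condition 1. Here $F=\Phi$, and (1) is $y''+ty'=0$. The density $\Phi'$ is transcendental over $\mathbb C(t)$. By Liouville's theorem $\Phi$ is not elementary [see Rosenlicht (1972)], so it is transcendental over $\mathbb C(t,\Phi')$. Hence $\Phi$ satisfies no first-order equation, and $\Gamma$ has dimension two (Lemma 3.3). Since $\Gamma$ fixes the solution $1$, it acts by maps $\Phi\mapsto a\Phi+b$. Therefore $\mathfrak g$ has a basis with $[Z_1,Z_2]=Z_2$, and it is not nilpotent.

The same argument applies to any nonelementary distribution function whose density is transcendental and has a rational logarithmic derivative. Gamma distributions with noninteger shape are of this kind.

*Example 2.* The logit, identity, logarithmic, complementary log-log, Cauchy and power links satisfy Condition 2.

Let $X$ range over a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_L$ of measurable spaces.

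**Condition 3.** The distribution of $X$ has the same null sets as a product $\nu=\nu_1\times\dots\times\nu_L$ of probability measures.

This holds, for example, if $X$ has a positive density on a box.

A nonempty collection $\mathcal S$ of subsets of $\{1,\dots,L\}$ is *hierarchical* if it is closed under taking subsets. Let $H_{\mathcal S}$ consist of the sums $\sum_{s\in\mathcal S}h_s$, where $h_s$ is a real measurable function of $(x_l)_{l\in s}$. Given hierarchical collections $\mathcal S$ and $\mathcal T$, the two models for the mean are

$$\mathcal P_1=\{\pi:\mathcal X\to\mathcal U \;:\; F^{-1}(\pi)\in H_{\mathcal S}\},\qquad \mathcal P_2=\{\pi:\mathcal X\to\mathcal U \;:\; g(\pi)\in H_{\mathcal T}\}.$$

### 2.2. The intersection of the two models

Write $(y,x_{-l})$ for the point obtained from $x$ by replacing $x_l$ with $y$. Covariate $l$ is *active* at $x$ if almost every such replacement changes the mean, that is, if

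$$\nu_l\{y:\mu(y,x_{-l})=\mu(x)\}=0.$$

Let $\operatorname{act}(x)$ be the set of covariates that are active at $x$.

On a box with Lebesgue measure, covariate $l$ is active everywhere if $\mu$ is strictly monotone in $x_l$. If $\mu$ is continuously differentiable, then $l$ is active at almost every point where $\partial_l\mu\ne0$. Indeed, on each line only countably many level sets have positive measure, and each contains only countably many points with nonzero derivative.

**Theorem 2.1.** *Suppose Conditions 1–3 hold. Let $\mu:\mathcal X\to\mathcal U$ belong to $\mathcal P_1\cap\mathcal P_2$ or, more generally, be a limit in probability both of a sequence in $\mathcal P_1$ and of a sequence in $\mathcal P_2$. Then*

$$\operatorname{act}(x)\in\mathcal S\cup\mathcal T\qquad\text{for almost every }x.$$

*Remark 1.* The conclusion is exact. Let $\mathcal X=[0,1]^L$ with Lebesgue measure, and let both models contain all main effects. If $s\in\mathcal T$, take $\eta=t_0+\tau\sum_{l\in s}x_l$ with $t_0\in\mathcal I$ and $\tau>0$ small. If $s\in\mathcal S$, take $g(\mu)$ of the analogous form. In either case $\mu\in\mathcal P_1\cap\mathcal P_2$ and $\operatorname{act}(x)=s$ everywhere. Thus, if the highest orders of interaction in the two models are $d$ and $e$, then the largest possible number of simultaneously active covariates is $\max(d,e)$.

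*Remark 2.* The active set can vary with $x$. Let $\eta=\sum_{l\ge2}b_l(x_1)x_l$, where the $b_l$ are nonzero functions with disjoint supports. Then $\eta$ depends on all $L$ covariates, but no function of $\eta$ has an interaction of order above two.

*Example 3.* The assumption on $\mathfrak g$ cannot be dropped. On $[0,1]^4$ let

$$\mu=\frac{1+x_1+x_2+x_3}{4+x_3+x_4},\qquad\text{so that}\qquad 1-\mu=\frac{3+x_4-x_1-x_2}{4+x_3+x_4}.$$

Then $0<\mu<1$, and $\mu$ is strictly monotone in each covariate. Each of $\mu$, $\log\mu$ and $\operatorname{logit}\mu$ is a sum of functions of at most three covariates. Hence the conclusion of Theorem 2.1 fails for every pair among the identity, logarithmic and logit links. The inverse links $F(t)=t$ and $F(t)=e^t$ satisfy all of Condition 1 except its last sentence.

For a binary response, let $\Lambda(\pi)=E[Y\log\pi(X)+(1-Y)\log(1-\pi(X))]$ be the expected log-likelihood.

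**Corollary 2.1.** *Suppose Conditions 1–3 hold, $Y$ is binary and $\mathcal U=(0,1)$. Suppose that $\mu$ belongs to one of $\mathcal P_1$ and $\mathcal P_2$, and that $\operatorname{act}(X)\notin\mathcal S\cup\mathcal T$ with positive probability. If $\mathcal P$ is the other model, then*

$$\Lambda(\mu)-\sup_{\pi\in\mathcal P}\Lambda(\pi)\;\ge\;2\inf_{\pi\in\mathcal P}E[\pi(X)-\mu(X)]^2\;>\;0.$$

*Proof.* The first inequality is Pinsker's. If the infimum were zero, then $\mu$ would be a limit in probability of members of $\mathcal P$, contrary to Theorem 2.1. □

In particular, maximum likelihood in the other model is inconsistent for $\mu$, whatever approximating spaces are used.

### 2.3. A quantitative version

The next theorem bounds the distance to the two models from below. It also applies to categorical covariates, for which Theorem 2.1 gives no information. Let $\|\cdot\|_1$ denote the norm of $L_1(\nu)$.

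**Theorem 2.2.** *Suppose Conditions 1 and 2 hold. Let $m\ge1$, and let $\mathcal K$ be a compact subinterval of $\mathcal I$. There are positive constants $\alpha$, $c$ and $\kappa$, depending only on $F$, $g$, $\mathcal K$ and $m$, with the following property. Let $\eta:\mathcal X\to\mathcal K$ be measurable, let $s\notin\mathcal S\cup\mathcal T$ be a set of $m$ covariates, and let $\epsilon>0$. If*

$$\nu_l\{y:|\eta(y,x_{-l})-z|\le\epsilon\}\le\alpha\qquad\text{for all }l\in s,\ x\in\mathcal X,\ z\in\mathbb R, \tag{2}$$

*then*

$$\inf_{h\in H_{\mathcal S}}\|\eta-h\|_1+\inf_{h\in H_{\mathcal T}}\|\phi(\eta)-h\|_1\;\ge\;c\,\epsilon^{\kappa}.$$

**Corollary 2.2.** *In the setting of Theorem 2.2, let $\mathcal X$ be finite. Suppose each factor in $s$ has at least $1/\alpha$ levels, and that changing the level of any one factor in $s$ always changes $\eta$. Then $\mu=F(\eta)$ does not belong to both $\mathcal P_1$ and $\mathcal P_2$.*

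*Proof.* With uniform measures $\nu_l$, (2) holds for small $\epsilon$. □

*Remark 3.* Some requirement on the number of levels is necessary. Let $m$ be even, and let $\eta=x_1+\dots+x_m$ on $\{-1,1\}^m$. Since $\operatorname{logit}\circ\,\Phi$ is odd, the $m$-factor interaction vanishes on both scales.

*Remark 4.* A power of $\epsilon$ is also necessary. On the unit cube, $\eta=t_0+\tau\sum_{l\in s}x_l$ satisfies (2) with $\epsilon=\alpha\tau/2$. By Taylor's theorem, $\phi(\eta)$ is within $O(\tau^m)$ of a polynomial of degree $m-1$. Hence $\kappa\ge m$. Our proof does not give numerical values for the constants, and the distance between the models may be small.

## 3. Preliminaries

This section records the facts from algebra and geometry that the proofs require.

For a field $\mathbb F\supset\mathbb C$, let $\Omega(\mathbb F)$ be its space of Kähler differentials over $\mathbb C$. This is the $\mathbb F$-vector space generated by symbols $\delta f$, $f\in\mathbb F$, subject only to the rules that $\delta$ is $\mathbb C$-linear and $\delta(ab)=a\,\delta b+b\,\delta a$. We call its elements *forms*. The operator $\delta$ detects only algebraic relations; for example, $\delta(e^t)\ne e^t\,\delta t$. For the following facts see Ax (1971) or Rosenlicht (1976).

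**Lemma 3.1.**

(i) *Elements $f_1,\dots,f_k$ of $\mathbb F$ are algebraically independent over $\mathbb C$ if and only if $\delta f_1,\dots,\delta f_k$ are linearly independent over $\mathbb F$.*

(ii) *Every $\mathbb C$-linear derivation of a subfield containing $\mathbb C$ can be written as $f\mapsto\lambda(\delta f)$ for some $\mathbb F$-linear functional $\lambda$ on $\Omega(\mathbb F)$.*

(iii) *There is a $\mathbb C$-linear map $\delta:\Omega(\mathbb F)\to\bigwedge^2\Omega(\mathbb F)$ with $\delta(a\,\delta b)=\delta a\wedge\delta b$.*

(iv) *Every $\mathbb C$-linear derivation $D$ of $\mathbb F$ acts additively on $\Omega(\mathbb F)$ by $D(a\,\delta b)=(Da)\,\delta b+a\,\delta(Db)$.*

A form $\gamma$ is *closed* if $\delta\gamma=0$. When $\mathbb F=\mathcal M(\mathcal B)$, it is *horizontal* if $D\gamma=0$ for every partial derivative $D$. The next observation is from Ax (1971).

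**Lemma 3.2.** *Horizontal forms that are linearly independent over $\mathbb C$ are linearly independent over $\mathcal M(\mathcal B)$.*

*Proof.* Otherwise take a shortest relation $\sum a_j\gamma_j=0$, normalized so that one coefficient is $1$. Applying a partial derivative $D$ gives a shorter relation, so $Da_j=0$ for all $j$ and $D$. Thus the $a_j$ are constants, a contradiction. □

Let $y_1=F,y_2,\dots,y_q$ be a basis of solutions of (1), and let $\Psi=(y_j^{(i-1)})_{i,j}$ be its Wronskian matrix. Then $\Psi'=R\Psi$ for a matrix $R$ of rational functions. We identify an element of $\Gamma$ with the constant matrix $C$ such that it sends $\Psi$ to $\Psi C$. The next lemma is in Chapter 1 of van der Put and Singer (2003).

**Lemma 3.3.**

(i) *The dimension of $\mathfrak g$ equals the transcendence degree of $K$ over $\mathbb C(t)$.*

(ii) *For each $Z\in\mathfrak g$, there is a derivation of $K$ that vanishes on $\mathbb C(t)$ and sends $\Psi$ to $\Psi Z$.*

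(iii) *The fixed field of $\Gamma$ is $\mathbb C(t)$. Consequently, a $\Gamma$-invariant space of solutions of dimension $k$ is the solution space of a linear equation of order $k$ with rational coefficients.*

Finally, we call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the graph of $\phi$ over any compact subinterval of $\mathcal I$. It is closed under Boolean operations, products and projections, and derivatives of definable functions are definable. See van den Dries and Miller (1996) and Bierstone and Milman (1988) for the next lemma, whose second part is Łojasiewicz's inequality.

**Lemma 3.4.**

(i) *A definable set is a finite union of definable connected analytic submanifolds, called cells. The cells in $\mathbb R$ are points and open intervals. The cells in $\mathbb R^2$ that are not open are points, vertical intervals, and graphs of analytic functions on open intervals.*

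(ii) *Let $f\ge0$ be continuous and definable on a compact set, with nonempty zero set $W$. Then $f\ge c_1\operatorname{dist}(\cdot,W)^\kappa$ for some positive $c_1$ and $\kappa$.*

## 4. Proof of Theorem 2.1

The proof has four parts. We attach a horizontal form to the pair of links, use it to bound a transcendence degree, describe the finite tables that lie in both models, and then sample tables at random. Conditions 1 and 2 are assumed throughout.

### 4.1. Forms attached to the links

In this subsection we work in $\Omega(\mathcal M(\mathcal I))$ with $D=d/dt$. For $f\in\mathcal M(\mathcal I)$, set

$$\theta(f)=\delta f-f'\,\delta t.$$

Then $\theta$ is a derivation that vanishes on $\mathbb C(t)$, and

$$D\theta(f)=\theta(f'). \tag{3}$$

Let $\Omega_0$ be the $\mathcal M(\mathcal I)$-span of the forms $\theta(f)$. Define the matrix

$$\Theta=\Psi^{-1}\theta(\Psi),$$

whose entries lie in $\Omega_0$. For a linear functional $\ell$ on complex $q\times q$ matrices, let $\ell(\Theta)$ be the corresponding linear combination of the entries of $\Theta$.

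**Lemma 4.1.**

(i) *The entries of $\Theta$ are horizontal.*

(ii) $\delta\Theta=-\Theta\wedge\Theta$.

(iii) *$\ell(\Theta)=0$ if and only if $\ell$ vanishes on $\mathfrak g$.*

(iv) *There are an index $j_0$ and a matrix $Z^*\in\mathfrak n$ with $Z^*_{j_01}\ne0$.*

*Proof.* (i) By (3), $D\theta(\Psi)=\theta(R\Psi)=R\,\theta(\Psi)$. Since $(\Psi^{-1})'=-\Psi^{-1}R$, we get $D\Theta=0$.

(ii) We have $\delta\Psi=\Psi\Theta+R\Psi\,\delta t$. Apply $\delta$, and note that $\delta R\wedge\delta t=0$ because $R$ is rational. This gives

$$0=\delta\Psi\wedge\Theta+\Psi\,\delta\Theta+R\,\delta\Psi\wedge\delta t.$$

On substituting for $\delta\Psi$, the terms $R\Psi\,\delta t\wedge\Theta$ and $R\Psi\,\Theta\wedge\delta t$ cancel. What remains is $\Psi(\Theta\wedge\Theta+\delta\Theta)=0$.

(iii) Let $Z\in\mathfrak g$. By Lemmas 3.3(ii) and 3.1(ii), there is a functional $\lambda$ with $\lambda(\delta t)=0$ and $\lambda(\delta\Psi)=\Psi Z$. Then $\lambda(\Theta)=Z$. Hence the kernel of the map $\ell\mapsto\ell(\Theta)$ is contained in the annihilator of $\mathfrak g$.

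The entries of $\Theta$ lie in the span of the forms $\theta(f)$, where $f$ runs over a transcendence basis of $K$ over $\mathbb C(t)$. By (i) and Lemmas 3.2 and 3.3(i), the map $\ell\mapsto\ell(\Theta)$ therefore has rank at most $\dim\mathfrak g$. So its kernel equals the annihilator.

(iv) The ideal $\mathfrak n$ is invariant under conjugation by $\Gamma$, so the solutions annihilated by $\mathfrak n$ form a $\Gamma$-invariant subspace. This subspace is proper because $\mathfrak n\ne0$. By Lemma 3.3(iii) and the minimality of $q$, it does not contain $F=y_1$. Thus some matrix in $\mathfrak n$ has a nonzero first column. □

The next lemma shows that composition with an elementary link alters $\Theta_{j_01}$ only by a closed form.

**Lemma 4.2.** *There are an integer $r\ge1$ and a horizontal form $\gamma\in\Omega_0$ such that $\gamma-\Theta_{j_01}$ is closed and $\gamma$ lies in the $\mathcal M(\mathcal I)$-span of $\delta t,\delta\phi,\delta\phi',\dots,\delta\phi^{(r-1)}$.*

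*Proof.* Let $\mathcal C$ be the $\mathcal M(\mathcal I)$-span of the closed horizontal forms in $\Omega_0$. For $h\in\mathcal M(\mathcal U)$, write $\tilde h=h\circ F$ and set

$$\sigma(h)=\theta(\tilde h)-(h'\circ F)\,\theta(F).$$

Then $\sigma$ is a derivation that vanishes on rational functions. The set $\mathcal E=\{h:\sigma(h)\in\mathcal C\}$ is the kernel of a derivation into $\Omega_0/\mathcal C$. It is therefore a subfield of $\mathcal M(\mathcal U)$, and it contains every element that is algebraic over it.

Suppose $a,b\in\mathcal M(\mathcal U)$ satisfy $a\ne0$ and $a'/a=b'$. Then

$$\frac{\sigma(a)}{\tilde a}-\sigma(b)=\frac{\theta(\tilde a)}{\tilde a}-\theta(\tilde b)=\frac{\delta\tilde a}{\tilde a}-\delta\tilde b.$$

This form is closed and lies in $\Omega_0$. By (3), its image under $D$ is $\theta(D\tilde a/\tilde a-D\tilde b)=0$, so it is also horizontal. Hence $a\in\mathcal E$ if and only if $b\in\mathcal E$. Thus $\mathcal E$ is closed under exponentials and logarithms, and Condition 2 gives $g\in\mathcal E$.

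Now $\theta(F)=\sum_j y_j\Theta_{j1}$. Consequently,

$$\theta(\phi)=\sum_{j=1}^q f_j\,\Theta_{j1}+\sum_k u_k\omega_k,\qquad f_j=(g'\circ F)\,y_j,$$

where $u_k\in\mathcal M(\mathcal I)$ and the finitely many $\omega_k\in\Omega_0$ are closed and horizontal. The functions $f_1,\dots,f_q$ are linearly independent over $\mathbb C$. Extend them to a basis $f_1,\dots,f_r$ of the $\mathbb C$-span of all the $f_j$ and $u_k$. Collecting terms gives

$$\theta(\phi)=\sum_{j=1}^r f_j\gamma_j,$$

where each $\gamma_j\in\Omega_0$ is horizontal and $\gamma_j-\Theta_{j1}$ is closed for $j\le q$.

By (3), $\theta(\phi^{(k)})=\sum_j f_j^{(k)}\gamma_j$ for $0\le k<r$. The Wronskian of $f_1,\dots,f_r$ is a nonzero element of $\mathcal M(\mathcal I)$, so these equations can be solved for the $\gamma_j$. Take $\gamma=\gamma_{j_0}$. □

### 4.2. A lower bound for the transcendence degree

**Lemma 4.3.** *Let $\mathcal B$ be an open ball, let $N\ge3$, and let $t_1,\dots,t_N:\mathcal B\to\mathcal I$ be analytic. Suppose that, for all $i\ne j$, the map $(t_i,t_j)$ has rank two at some point. Then the functions*

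$$t_i,\ \phi(t_i),\ \phi'(t_i),\ \dots,\ \phi^{(r-1)}(t_i),\qquad 1\le i\le N, \tag{4}$$

*generate a field of transcendence degree at least $N$ over $\mathbb C$.*

*Proof.* Since $t_i$ is nonconstant, $f\mapsto f(t_i)$ embeds $\mathcal M(\mathcal I)$ in $\mathcal M(\mathcal B)$. Denote the induced map on forms by $\omega\mapsto\omega^{[i]}$. It respects $\delta$ and exterior products. For a partial derivative $\partial$ on $\mathcal B$, Lemma 3.1(iv) gives

$$\partial\bigl(\theta(f)^{[i]}\bigr)=\delta\bigl(f'(t_i)\,\partial t_i\bigr)-f''(t_i)(\partial t_i)\,\delta t_i-f'(t_i)\,\delta(\partial t_i)=(\partial t_i)\,\theta(f')^{[i]}.$$

Hence $\partial(\omega^{[i]})=(\partial t_i)(D\omega)^{[i]}$ for all $\omega\in\Omega_0$. In particular, $\gamma^{[i]}$ and the entries of $\Theta^{[i]}$ are horizontal.

Set $\boldsymbol\Theta=(\Theta^{[1]},\dots,\Theta^{[N]})$. Choose a basis $\xi_1,\dots,\xi_p$ of the $\mathbb C$-span of its entries, and write $\boldsymbol\Theta=\sum_a Z_a\xi_a$. Each $Z_a$ is an $N$-tuple of constant matrices. Let $\mathfrak h$ be the $\mathbb C$-span of the $Z_a$. A linear functional $\ell$ on $N$-tuples of matrices vanishes on $\mathfrak h$ exactly when $\ell(\boldsymbol\Theta)=0$. By Lemma 4.1(ii),

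$$\delta\,\ell(\boldsymbol\Theta)=-\sum_{a<b}\ell([Z_a,Z_b])\;\xi_a\wedge\xi_b,$$

where brackets are taken componentwise. By Lemma 3.2, the products $\xi_a\wedge\xi_b$, $a<b$, are linearly independent. Therefore

$$\ell(\boldsymbol\Theta)\text{ is closed}\quad\Longrightarrow\quad\ell\text{ vanishes on }[\mathfrak h,\mathfrak h]. \tag{5}$$

In particular, every $\ell$ that vanishes on $\mathfrak h$ vanishes on $[\mathfrak h,\mathfrak h]$, so $\mathfrak h$ is a Lie algebra. By Lemma 4.1(iii), it is contained in $\mathfrak g^N$. We use two claims, whose proofs follow the main argument.

*Claim 1.* For $i\ne j$, the projection of $\mathfrak h$ on components $i$ and $j$ is all of $\mathfrak g\times\mathfrak g$.

*Claim 2.* $[\mathfrak h,\mathfrak h]\supset\mathfrak n^N$.

Suppose that $\sum_i c_i\gamma^{[i]}=0$ with $c_i\in\mathbb C$. By Lemma 4.2, the form $\sum_i c_i\Theta^{[i]}_{j_01}$ is closed. By (5) and Claim 2, the corresponding functional vanishes on $\mathfrak n^N$. Evaluate it at the tuple that has $Z^*$ in position $i$ and zeros elsewhere. This gives $c_iZ^*_{j_01}=0$, so $c_i=0$.

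Thus $\gamma^{[1]},\dots,\gamma^{[N]}$ are linearly independent over $\mathbb C$, and hence over $\mathcal M(\mathcal B)$ by Lemma 3.2. They lie in the span of the differentials of the functions (4). The conclusion now follows from Lemma 3.1(i).

*Proof of Claim 1.* Let $f_1,\dots,f_k\in\mathcal M(\mathcal I)$ be algebraically independent over $\mathbb C$. Then so are the $2k$ functions $f_a(t_i)$ and $f_a(t_j)$. Indeed, by the rank assumption, a polynomial relation among them would hold for all $(t_i,t_j)$ in an open rectangle. Applying the independence of the $f_a$ in one variable and then in the other shows that the polynomial is zero.

Any two forms $\omega_1,\omega_2$ over $\mathcal M(\mathcal I)$ are combinations of $\delta f_1,\dots,\delta f_k$ for some such $f_1,\dots,f_k$. By Lemma 3.1(i), the equation $\omega_1^{[i]}+\omega_2^{[j]}=0$ therefore forces $\omega_1=\omega_2=0$.

Now let a functional $(\ell_1,\ell_2)$ vanish on the projection of $\mathfrak h$. Then $\ell_1(\Theta)^{[i]}+\ell_2(\Theta)^{[j]}=0$, so $\ell_1(\Theta)=\ell_2(\Theta)=0$. By Lemma 4.1(iii), the functional vanishes on $\mathfrak g\times\mathfrak g$. This proves the claim.

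*Proof of Claim 2.* By symmetry it suffices to treat the first component. Let $U_2,\dots,U_N\in\mathfrak g$. By Claim 1, for each $j\ge2$ there is a $\mathbf U_j\in\mathfrak h$ whose first component is $U_j$ and whose $j$th component is zero. The bracket

$$[\mathbf U_2,[\mathbf U_3,\dots,[\mathbf U_{N-1},\mathbf U_N]\cdots]]$$

lies in $[\mathfrak h,\mathfrak h]$, and all of its components but the first vanish. The first components so obtained span $\mathfrak g_{N-1}$, which contains $\mathfrak n$. □

### 4.3. Tables that lie in both models

Fix $m\ge1$, and set $J=2rm+1$ and $N=J^m$. A *table* is a vector $t=(t_v)\in\mathbb R^N$ indexed by $v\in\{1,\dots,J\}^m$. Write $\phi(t)=(\phi(t_v))$. Let $V$ be the space of tables without $m$-factor interaction, that is, the span of the tables that do not depend on one of the $m$ indices. Then

$$2r\dim V=2r\bigl(J^m-(J-1)^m\bigr)\le 2rmJ^{m-1}<N. \tag{6}$$

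For a compact interval $\mathcal K\subset\mathcal I$, set

$$W=\{t\in\mathcal K^N: t\in V\text{ and }\phi(t)\in V\}.$$

**Lemma 4.4.** *There are finitely many pairs of indices $v_b\ne w_b$ and functions $\psi_b:\mathbb R\to\mathbb R$ with Lipschitz constant at most one, $1\le b\le B$, such that*

$$W\subset\bigcup_{b=1}^B\{t: t_{v_b}=\psi_b(t_{w_b})\}.$$

*Proof.* The set $W$ is definable, so by Lemma 3.4(i) it suffices to cover a single cell $C\subset W$. We first show that, for some $v\ne w$, the map $(t_v,t_w)$ has rank at most one throughout $C$.

Suppose not. Parametrize an open piece of $C$ analytically by a ball $\mathcal B$. Since $C$ is connected and analytic, every map $(t_v,t_w)$ with $v\ne w$ has rank two somewhere on $\mathcal B$. Choose a derivative $\partial$ in a constant direction such that no $\partial t_v$ vanishes identically.

The $2r$ vector-valued functions $\partial^kt$ and $\partial^k[\phi(t)]$, $0\le k<r$, take values in $V$. The field that their entries generate over $\mathbb C$ therefore has at most $2r\dim V$ generators. By the chain rule, $\partial^k[\phi(t_v)]$ equals $\phi^{(k)}(t_v)(\partial t_v)^k$ plus a polynomial in the lower derivatives of $\phi$ at $t_v$ and in $\partial t_v,\dots,\partial^kt_v$. By induction, the field contains $\phi^{(k)}(t_v)$ for all $k<r$. Lemma 4.3 now gives $N\le2r\dim V$, contrary to (6).

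For the pair $v,w$ just found, the projection of $C$ on the $(t_v,t_w)$-plane has measure zero by Sard's theorem. Being definable, it is a finite union of points, vertical intervals and graphs of definable analytic functions. Divide each graph into finitely many pieces on which the absolute slope is either at most one throughout or at least one throughout. On every resulting piece, one coordinate is a function of the other with Lipschitz constant at most one. Such a function extends to $\mathbb R$ with the same bound. □

### 4.4. Random tables

Let $s\notin\mathcal S\cup\mathcal T$. Then $s$ is nonempty, and we may relabel the covariates so that $s=\{1,\dots,m\}$. Take independent random variables $X_{l,k}\sim\nu_l$ for $l\le m$ and $1\le k\le J$, and $X_l\sim\nu_l$ for $l>m$. Set

$$X^v=(X_{1,v_1},\dots,X_{m,v_m},X_{m+1},\dots,X_L),\qquad T_v=\eta(X^v).$$

Each $X^v$ has distribution $\nu$. Since $\mathcal S$ and $\mathcal T$ are hierarchical, none of their members contains $s$. Hence

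$$(h(X^v))_v\in V\qquad\text{for all }h\in H_{\mathcal S}\cup H_{\mathcal T}. \tag{7}$$

Now let $\mu$ be as in Theorem 2.1. By Condition 3 and passage to subsequences, $\eta$ is a $\nu$-almost everywhere limit of members of $H_{\mathcal S}$, and $\phi(\eta)$ is such a limit of members of $H_{\mathcal T}$. Since $V$ is closed, (7) shows that $T\in V$ and $\phi(T)\in V$ almost surely.

For a compact interval $\mathcal K\subset\mathcal I$, set

$$A=\{x: s\subset\operatorname{act}(x)\text{ and }\eta(x)\in\mathcal K\}.$$

This set is measurable by Fubini's theorem. Let $G$ be the event that $X^v\in A$ for all $v$. We claim that

$$P(G)\ge\nu(A)^N. \tag{8}$$

Indeed, let $p_l$ be the probability that $X^v\in A$ for all $v$ with $v_{l+1}=\dots=v_m=1$. Then $p_0=\nu(A)$ and $p_m=P(G)$. The event defining $p_l$ is the intersection of $J$ events, one for each value of $v_l$, each of probability $p_{l-1}$. Given all the variables other than $X_{l,1},\dots,X_{l,J}$, these events are independent and equally likely. Jensen's inequality gives $p_l\ge p_{l-1}^J$, and (8) follows.

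On $G$ we have $T\in W$ almost surely. By Lemma 4.4, $G$ is thus covered, up to a null set, by finitely many events of the form

$$\{X^v\in A\text{ and }T_v=\psi(T_w)\},\qquad v\ne w. \tag{9}$$

Choose $l$ with $v_l\ne w_l$, and condition on all the variables other than $X_{l,v_l}$. This fixes $z=\psi(T_w)$ and all coordinates $x_{-l}$ of $X^v$ but the $l$th. The conditional probability of (9) is

$$\nu_l\{y:(y,x_{-l})\in A\text{ and }\eta(y,x_{-l})=z\}.$$

If this set contains a point $y$, then covariate $l$ is active at $(y,x_{-l})$, so the whole level set $\{\eta(\cdot,x_{-l})=z\}$ is $\nu_l$-null. Thus (9) has probability zero.

Consequently $P(G)=0$, and (8) gives $\nu(A)=0$. Let $\mathcal K$ increase to $\mathcal I$ along a sequence, and take the union over the finitely many sets $s\notin\mathcal S\cup\mathcal T$. This proves Theorem 2.1. □

## 5. Proof of Theorem 2.2

We keep the notation of Sections 4.3 and 4.4, and measure distances in $\mathbb R^N$ by the maximum norm. The function

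$$f(t)=\operatorname{dist}(t,V)+\operatorname{dist}(\phi(t),V),\qquad t\in\mathcal K^N,$$

is continuous and definable. Its zero set is $W$, which contains the constant tables in $\mathcal K^N$. By Lemma 3.4(ii),

$$f(t)\ge c_1\operatorname{dist}(t,W)^\kappa,\qquad t\in\mathcal K^N. \tag{10}$$

Set $\alpha=1/(2B)$, with $B$ as in Lemma 4.4. The numbers $N$, $B$, $c_1$ and $\kappa$ depend only on $F$, $g$, $\mathcal K$ and $m$.

Let $T$ be the random table of $\eta$. If $\operatorname{dist}(T,W)\le\epsilon/2$, then Lemma 4.4 gives

$$|T_{v_b}-\psi_b(T_{w_b})|\le\epsilon\qquad\text{for some }b\le B.$$

For each $b$, condition as in the treatment of (9). By (2), the displayed inequality has probability at most $\alpha$. Hence $\operatorname{dist}(T,W)>\epsilon/2$ with probability at least $1/2$, and (10) yields

$$Ef(T)\ge\frac{c_1}{2}\Bigl(\frac\epsilon2\Bigr)^{\kappa}.$$

On the other hand, let $h_1\in H_{\mathcal S}$ and $h_2\in H_{\mathcal T}$. By (7),

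$$f(T)\le\sum_v\Bigl(|\eta(X^v)-h_1(X^v)|+|\phi(\eta(X^v))-h_2(X^v)|\Bigr).$$

Since each $X^v$ has distribution $\nu$,

$$Ef(T)\le N\bigl(\|\eta-h_1\|_1+\|\phi(\eta)-h_2\|_1\bigr).$$

The theorem follows with $c=c_1/(2^{\kappa+1}N)$. □
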